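\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nat}{F_K^{\rm nat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vi}{VI}
\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf\Large The Extragradient Method with Diminishing Stepsizes:\\ Sharp Convergence Criteria without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We study the extragradient projection method with prescribed stepsizes $\lambda_k\to0$ for variational inequalities on Hilbert space. First, if $\sum\lambda_k^2=\infty$, the natural residual of the iterates tends to zero for every uniformly continuous monotone operator on a bounded set and for every continuous pseudomonotone operator on a compact set. Second, for non-increasing stepsizes and each concave modulus of continuity, we find a necessary and sufficient condition for the iterates to converge weakly to a solution on all solvable monotone problems with that modulus. The same condition characterizes convergence for pseudomonotone operators on compact sets. For $\nu$-H\"older operators and $\lambda_k=k^{-p}$, it reads $(1-\nu)/2<p\le1/2$. Third, no diminishing sequence gives convergence to a solution for all continuous monotone operators on compact convex subsets of $\R^3$, and Ishikawa's fixed point theorem fails in the plane if Lipschitz continuity is weakened to continuity. Finally, in infinite dimensions, every diminishing sequence fails for some Lipschitz, sequentially weakly continuous, pseudomonotone operator on a ball. These results answer a question of Kha and Khanh.
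\end{quote}

\section{Introduction}

Variational inequalities (VIs) provide a common language for optimality conditions, saddle point problems and equilibrium models (see \cite{fp,ks}). One of the basic algorithms for solving them is the extragradient projection method (EPM) of Korpelevich \cite{kor}.

The classical EPM needs a Lipschitz continuous operator and a stepsize below the reciprocal of the Lipschitz constant. It then converges weakly on solvable monotone problems. Vuong \cite{vuong} extended this to sequentially weakly continuous pseudomonotone operators. Without Lipschitz continuity one usually adds a line search \cite{dl,ss,sto}. For H\"older continuous operators there are also complexity bounds with stepsizes tuned to the H\"older exponent \cite{dl,nem}.

Another option is to fix in advance a sequence of stepsizes tending to zero, which requires neither a line search nor a constant of the problem. Khanh \cite{khanh} analyzed this modified EPM for strongly pseudomonotone Lipschitz operators. Kha and Khanh \cite{kk} showed that the gradient projection method with non-summable diminishing stepsizes solves every solvable VI with a bounded strongly pseudomonotone operator. They asked whether the modified EPM can handle operators that are only pseudomonotone. They also raised, for their method, the question of choosing $p$ in $\lambda_k=k^{-p}$.

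In this paper we drop both strong pseudomonotonicity and Lipschitz continuity and determine what the modified EPM can still do. Our results are the following.
\begin{enumerate}
\item If $\sum\lambda_k^2=\infty$, the natural residual tends to zero and all weak cluster points are solutions. This holds for uniformly continuous monotone operators on bounded sets and for continuous pseudomonotone operators on compact sets (Theorem \ref{thm:res}).
\item Convergence of the whole sequence depends on the modulus of continuity $\omega$. Let $\delta(\lambda)$ be the largest $t\in[0,1]$ with $t\le\lambda\omega(t)$. Our main result, Theorem \ref{thm:main}, shows that for concave $\omega$ and non-increasing stepsizes the exact condition is
$$\sum_k\lambda_k^2=\infty\qquad\text{and}\qquad\sum_k\delta(c\lambda_k)^2<\infty\quad\text{for all }c>0.$$
It characterizes weak convergence to a solution on all solvable monotone problems with this modulus. It also characterizes norm convergence on all such pseudomonotone problems over compact sets.
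\item No diminishing sequence, non-increasing or not, gives convergence to a solution for all continuous monotone operators on compact convex subsets of $\R^3$. The same construction shows that Lipschitz continuity cannot be replaced by continuity in the 1974 theorem of Ishikawa \cite{ish} (Theorem \ref{thm:cont}).
\item In infinite dimensions the question of Kha and Khanh has a negative answer for every diminishing sequence, even when the operator is Lipschitz and sequentially weakly continuous (Theorem \ref{thm:pseudo}).
\end{enumerate}

Section 2 collects the preliminaries. Section 3 treats the residual and Section 4 proves the criterion. The two negative results are in Section 5. Section 6 compares our theorems with related works, and Section 7 lists some open questions.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $K\subset H$ is non-empty, closed and convex, and $F\colon K\to H$. The problem $\vi(K,F)$ asks for $x^*\in K$ with
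$$\ip{F(x^*)}{x-x^*}\ge0,\quad\forall x\in K.$$
We write $S$ for its solution set, $N_K(x)$ for the normal cone and $\pr_K$ for the projection. The natural map $\nat(x)=x-\pr_K(x-F(x))$ vanishes exactly on $S$, and its norm is the natural residual. The projection is non-expansive and satisfies
\begin{gather}
\ip{x-\pr_K(x)}{y-\pr_K(x)}\le0,\quad\forall x\in H,\ y\in K,\label{proj}\\
\|x-\pr_K(x-\lambda F(x))\|\ge\lambda\|\nat(x)\|,\quad\forall x\in K,\ \lambda\in(0,1].\label{scale}
\end{gather}
If $v\in F(x)+N_K(x)$, then $x=\pr_K(x-F(x)+v)$, and hence $\|\nat(x)\|\le\|v\|$.

\begin{Definition}
The operator $F$ is \emph{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in K$. It is \emph{pseudomonotone} if $\ip{F(y)}{x-y}\ge0$ implies $\ip{F(x)}{x-y}\ge0$ for all $x,y\in K$.
\end{Definition}

\begin{Definition}
A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The operator $F$ is \emph{of class $C^\omega$} if there is $L>0$ such that $\|F(x)-F(y)\|\le L\omega(\|x-y\|)$ for all $x,y\in K$. We put
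$$\delta(\lambda)=\max\{t\in[0,1]:t\le\lambda\omega(t)\}.$$
\end{Definition}

The ratio $\omega(t)/t$ is non-increasing. Consequently, if $\lambda\omega(1)<1$, then $\delta(\lambda)=\lambda\omega(\delta(\lambda))$ and
\begin{equation}\label{delta}
\lambda\omega(t)\le\max\{t,\delta(\lambda)\},\quad\forall t\ge0.
\end{equation}
On a bounded convex set, a Lipschitz operator belongs to every class $C^\omega$, and a uniformly continuous operator is bounded. We also use the following standard facts (see \cite{bc,brezis,ks}).

\begin{Theorem}\label{thm:facts}
\begin{enumerate}
\item[\rm(a)] The set $S$ is non-empty if $F$ is continuous and $K$ is compact, or if $F$ is continuous and monotone and $K$ is bounded.
\item[\rm(b)] Let $F$ be continuous and monotone. Then $F+N_K$ is maximal monotone, and $x^*\in K$ is a solution if and only if $\ip{F(y)}{y-x^*}\ge0$ for all $y\in K$.
\item[\rm(c)] Every monotone subset of $H\times H$ extends to a maximal monotone operator. Adding a continuous monotone map defined on all of $H$ preserves maximal monotonicity. A maximal monotone operator whose inverse is bounded on bounded sets is surjective.
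\item[\rm(d)] {\rm(Opial)} Suppose that $S\ne\emptyset$, that $\|x_k-x^*\|$ converges for every $x^*\in S$, and that all weak cluster points of $\{x_k\}$ lie in $S$. Then $\{x_k\}$ converges weakly to a point of $S$.
\end{enumerate}
\end{Theorem}

\section{Extragradient projection method for continuous VIs}

We call $\{\lambda_k\}$ \emph{diminishing} if $\lambda_k>0$ and $\lambda_k\to0$. Monotonicity of the sequence is assumed only where stated.

\begin{Algorithm}\label{alg}{\it(Extragradient projection algorithm with diminishing stepsizes)}
\begin{quote}
{\bf Data.} A point $x_1\in K$ and a diminishing sequence $\{\lambda_k\}$.

{\bf Step $k\ge1$:} Compute $y_k=\pr_K(x_k-\lambda_kF(x_k))$ and $x_{k+1}=\pr_K(x_k-\lambda_kF(y_k))$.
\end{quote}
\end{Algorithm}

The familiar rotation shows that the stepsizes must not be square summable.

\begin{Example}\label{ex:rot}
Let $K$ be the unit disc and let $F=J$ be the rotation by a right angle, so that $S=\{0\}$. While the projections are inactive,
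$$\|y_k\|^2=(1+\lambda_k^2)\|x_k\|^2,\qquad\|x_{k+1}\|^2=(1-\lambda_k^2+\lambda_k^4)\|x_k\|^2.$$
If $\sum\lambda_k^2<\infty$ and $x_1\ne0$ is small enough, they stay inactive and $\|x_k\|$ has a positive limit.
\end{Example}

The next estimate is standard (compare \cite[Lemma 4.2]{dl}). Put $\varepsilon_k=\|F(x_k)-F(y_k)\|$.

\begin{Lemma}
If $F$ is pseudomonotone and $x^*\in S$, then
\begin{equation}\label{fejer}
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_k-y_k\|^2+\lambda_k^2\varepsilon_k^2.
\end{equation}
\end{Lemma}

\begin{proof}
Pseudomonotonicity gives $\ip{F(y_k)}{y_k-x^*}\ge0$. Together with \eqref{proj}, this yields
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_k-x_{k+1}\|^2+2\lambda_k\ip{F(y_k)}{y_k-x_{k+1}}.$$
Applying \eqref{proj} to the projection defining $y_k$, we get
$$\|x_k-x_{k+1}\|^2\ge\|x_k-y_k\|^2+\|y_k-x_{k+1}\|^2+2\lambda_k\ip{F(x_k)}{y_k-x_{k+1}}.$$
It remains to use $2\lambda_k\varepsilon_k\|y_k-x_{k+1}\|-\|y_k-x_{k+1}\|^2\le\lambda_k^2\varepsilon_k^2$.
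\end{proof}

In infinite dimensions, \eqref{fejer} alone makes the residual small only along a subsequence. To control every iterate, we compare the method with the proximal point algorithm on long windows.

\begin{Theorem}\label{thm:res}
Let $\{x_k\}$ be produced by Algorithm \ref{alg} with $\sum\lambda_k^2=\infty$.
\begin{enumerate}
\item[\rm(i)] Let $F$ be monotone and uniformly continuous on bounded subsets of $K$. Suppose that $S\ne\emptyset$ and that $\{x_k\}$ is bounded, as is the case when $K$ is bounded. Then $\nat(x_k)\to0$ and every weak cluster point of $\{x_k\}$ is a solution.
\item[\rm(ii)] Let $K$ be compact and let $F$ be continuous and pseudomonotone. Then $\dist(x_k,S)\to0$, and hence $\nat(x_k)\to0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In both cases $\|x_k-y_k\|\le\lambda_k\|F(x_k)\|\to0$, so $\varepsilon_k\to0$.

(i) Fix $x^*\in S$ and a ball with center $x^*$ and radius $R$ containing all $x_k$ and $y_k$. Let $M$ bound $\|F\|$ on its intersection with $K$. Fix $A>0$. For every large $k$ there is $m=m(k)<k$ with
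$$A\le\sum_{j=m}^{k-1}\lambda_j^2\le A+1,$$
and $m(k)\to\infty$. By Theorem \ref{thm:facts}(b), we can define $z_m=x_m$ and
$$z_{j+1}=z_j-\lambda_jv_j,\qquad v_j\in F(z_{j+1})+N_K(z_{j+1}),\qquad m\le j<k.$$
We first repeat an estimate of Br\'ezis and Lions \cite{bl}. Monotonicity gives $\ip{v_j-v_{j+1}}{v_{j+1}}\ge0$, so $\|v_j\|$ is non-increasing. It also gives $\|z_{j+1}-x^*\|^2\le\|z_j-x^*\|^2-\lambda_j^2\|v_j\|^2$. Thus the points $z_j$ stay in the ball and
\begin{equation}\label{bl}
\|\nat(z_k)\|\le\|v_{k-1}\|\le R/\sqrt A.
\end{equation}

Put $w_j=x_j-z_j$. We have $x_j-x_{j+1}\in\lambda_j(F(y_j)+N_K(x_{j+1}))$ and $\|x_{j+1}-y_j\|\le\lambda_j\varepsilon_j$. The monotonicity of $N_K$, followed by that of $F$, gives
$$\begin{aligned}
\|w_j\|^2-\|w_{j+1}\|^2&\ge2\ip{w_j-w_{j+1}}{w_{j+1}}
\ge2\lambda_j\ip{F(y_j)-F(z_{j+1})}{x_{j+1}-z_{j+1}}\\
&\ge2\lambda_j\ip{F(y_j)-F(z_{j+1})}{x_{j+1}-y_j}\ge-4M\lambda_j^2\varepsilon_j.
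\end{aligned}$$
Therefore $\|x_k-z_k\|^2\le4M(A+1)\sup_{j\ge m(k)}\varepsilon_j\to0$. Since $\nat$ is uniformly continuous on bounded sets, \eqref{bl} implies $\limsup\|\nat(x_k)\|\le R/\sqrt A$. As $A$ is arbitrary, $r_k:=\nat(x_k)\to0$.

For $y\in K$, \eqref{proj} gives $\ip{F(x_k)-r_k}{y-x_k+r_k}\ge0$. Hence
$$\ip{F(y)}{y-x_k}\ge\ip{F(x_k)}{y-x_k}\ge-o(1).$$
By Theorem \ref{thm:facts}(b), all weak cluster points are solutions.

(ii) Put $\rho_k=\dist(x_k,S)$. For large $k$, \eqref{scale} and \eqref{fejer} give
$$\rho_{k+1}^2\le\rho_k^2-\lambda_k^2\big(\|\nat(x_k)\|^2-\varepsilon_k^2\big).$$
Fix $\eta>0$. By compactness there is $c>0$ with $\|\nat(x)\|\ge c$ whenever $\dist(x,S)\ge\eta$. Thus, for large $k$, the inequality $\rho_k\ge\eta$ implies $\rho_{k+1}^2\le\rho_k^2-c^2\lambda_k^2/2$, while $\rho_k<\eta$ implies $\rho_{k+1}<2\eta$. Since $\sum\lambda_k^2=\infty$, the second case occurs infinitely often. It follows that $\rho_k<2\eta$ eventually.
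\end{proof}

The convergence theorem of \cite{kk} assumes boundedness of $F$ and no continuity. That is not enough here, whatever the diminishing stepsizes.

\begin{Example}\label{ex:disc}
Let $\Lambda=\max_k\lambda_k$ and
$$K=\{(u,z,\tau)\in\R^2\times\R^2\times\R:\|u\|\le1,\ \|z\|\le\tau\le3\Lambda\}.$$
Let $\Gamma=\{(u,0,0):\|u\|=1\}$. Define $F(u,z,\tau)=(Ju-z,u,1)$ off $\Gamma$. On $\Gamma$, add to this value the normal vector $(0,-3u,-4)$. The affine formula has a skew-symmetric linear part, so $F$ is monotone. It is also bounded, and $0\in S$.

Suppose $x_k=(u,0,0)\in\Gamma$. Then $y_k=(v,2\lambda_ku,3\lambda_k)$ with $v=(u-\lambda_kJu)/\sqrt{1+\lambda_k^2}$, and
$$x_k-\lambda_kF(y_k)=(u-\lambda_kJv+2\lambda_k^2u,\,-\lambda_kv,\,-\lambda_k).$$
The first component has inner product greater than $1$ with $u$, and the last two project to the apex of the cone. Hence $x_{k+1}\in\Gamma$. The sequence stays on a compact set containing no solution.
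\end{Example}

\section{A criterion for the convergence of iterative sequences}

When there are several solutions, Theorem \ref{thm:res} still allows the iterates to drift along $S$. We now determine when this can happen. For the necessity part we prescribe a trajectory and then find an operator that generates it, by means of the following lemma.

\begin{Lemma}\label{lem:interp}
Let $\psi$ be a strictly increasing unbounded modulus and let $L>0$. Put $\Phi(v)=\psi^{-1}(\|v\|/L)\,v/\|v\|$ and $\Phi(0)=0$. Let $(P_i,V_i)$ be a family in $H\times H$ such that the set of pairs $(V_i,P_i-\Phi(V_i))$ is monotone. Then there is a monotone operator $F\colon H\to H$ with $F(P_i)=V_i$ for all $i$ and
$$\|F(x)-F(x')\|\le2L\psi(\|x-x'\|),\quad\forall x,x'\in H.$$
\end{Lemma}

\begin{proof}
Write $\Phi(v)=\gamma(\|v\|)v$ with $\gamma(0)=0$. The function $\gamma$ is non-decreasing because $\psi^{-1}$ is convex. With $\gamma=\gamma(\|v\|)$ and $\gamma'=\gamma(\|v'\|)$, we have
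$$\begin{aligned}
\ip{\Phi(v)-\Phi(v')}{v-v'}&=\frac{\gamma+\gamma'}2\|v-v'\|^2+\frac{\gamma-\gamma'}2(\|v\|^2-\|v'\|^2)\\
&\ge\|v-v'\|\,\psi^{-1}\Big(\frac{\|v-v'\|}{2L}\Big),
\end{aligned}$$
since $\max\{\|v\|,\|v'\|\}\ge\|v-v'\|/2$. Extend the given monotone set to a maximal monotone operator $B$. If $x\in(B+\Phi)(v)$ and $x'\in(B+\Phi)(v')$, the last inequality gives $\|v-v'\|\le2L\psi(\|x-x'\|)$. By Theorem \ref{thm:facts}(c), $B+\Phi$ is surjective. Its inverse is the required operator.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $\omega$ be a modulus and let $\{\lambda_k\}$ be diminishing. Consider the following statements.
\begin{enumerate}
\item[\rm(a)] $\sum\lambda_k^2=\infty$, and $\sum\delta(c\lambda_k)^2<\infty$ for every $c>0$.
\item[\rm(b)] For every solvable $\vi(K,F)$ in any Hilbert space, with $F$ monotone and of class $C^\omega$, every sequence produced by Algorithm \ref{alg} converges weakly to a solution.
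\item[\rm(c)] For every solvable $\vi(K,F)$ in any Hilbert space, with $F$ pseudomonotone and of class $C^\omega$ and with $K$ compact or finite dimensional, every such sequence converges in norm to a solution.
\end{enumerate}
Then {\rm(a)} implies {\rm(b)} and {\rm(c)}. If $\{\lambda_k\}$ is non-increasing, the three statements are equivalent.
\end{Theorem}

\begin{proof}
\emph{Sufficiency.} Assume (a). Let $L$ be a constant for $F$ in the class $C^\omega$, and put $d_k=\|x_k-y_k\|$. By \eqref{delta}, for large $k$,
$$2\lambda_k\varepsilon_k\le2L\lambda_k\omega(d_k)\le\max\{d_k,\delta(2L\lambda_k)\}.$$
Hence \eqref{fejer} gives, for every $x^*\in S$,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac34d_k^2+\tfrac14\delta(2L\lambda_k)^2.$$
Thus $\|x_k-x^*\|$ converges and $\sum d_k^2<\infty$. In particular $\{x_k\}$ is bounded, so (b) follows from Theorem \ref{thm:res}(i) and Theorem \ref{thm:facts}(d).

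For (c), inequality \eqref{scale} gives $\sum\lambda_k^2\|\nat(x_k)\|^2<\infty$. The residual therefore tends to zero along a subsequence, and a further subsequence converges in norm to some $x^*\in S$. Since $\|x_k-x^*\|$ converges, $x_k\to x^*$.

\medskip
\emph{Necessity.} Let $\{\lambda_k\}$ be non-increasing and suppose that (a) fails. By Example \ref{ex:rot}, we may assume $\sum\delta(c\lambda_k)^2=\infty$ for some $c>0$. We construct a monotone operator of class $C^\omega$ on a compact set whose iterates do not converge weakly. This contradicts both (b) and (c).

Let $r_k$ be the largest solution of $r=c\lambda_k\omega(\min\{r,1\})$, and put $a_k=r_k/\lambda_k$. Both sequences are positive and non-increasing. For large $k$ we have $r_k=\delta(c\lambda_k)$, so $r_k\to0$ and $\sum r_k^2=\infty$. Moreover, $a_k\le\psi(r_k)$, where $\psi(t)=c\omega(t)+t$.

Fix $\eta\in(0,1/32]$ with $\eta r_1\le1$ and $\eta r_1^2\le1$. Put $u_1=0$ and $u_{k+1}=u_k+\sigma_k\eta r_k^2$. The signs $\sigma_k$ are equal to $1$ until $u_k\ge1$, then to $-1$ until $u_k\le-1$, and so on. Then $|u_k|\le2$ and $\{u_k\}$ diverges. Take orthonormal vectors $e_0,e_1,\dots$ and $f_1,f_2,\dots$, and define
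$$x_k=u_ke_0+r_ke_k,\qquad y_k=u_ke_0+r_k(\tfrac12e_k+f_k).$$
These points will be produced by Algorithm \ref{alg} if $F$ takes at them the values
$$X_k=\frac{x_k-y_k}{\lambda_k}=a_k(\tfrac12e_k-f_k),\qquad
Y_k=\frac{x_k-x_{k+1}}{\lambda_k}=a_k\Big(e_k-\frac{r_{k+1}}{r_k}e_{k+1}-\sigma_k\eta r_ke_0\Big).$$

Let $(P,V)$ and $(P',V')$ be two different pairs among the $(x_j,X_j)$ and $(y_j,Y_j)$, with indices $k\le l$. We claim that
\begin{equation}\label{slack}
\ip{V-V'}{P-P'}\ge a_kr_k/4.
\end{equation}
For $k=l$ the left-hand side equals $3a_kr_k/4$. For $k<l$, first discard the $e_0$-coordinate. Then $\ip VP=a_kr_k/2$ and $\ip{V'}{P'}>0$, while $\ip V{P'}\le0$ and $\ip{V'}P=0$. The discarded coordinate contributes at most $8\eta a_kr_k\le a_kr_k/4$ in absolute value. This proves \eqref{slack}.

Take $L=64$ in Lemma \ref{lem:interp}. Both $V$ and $V'$ have norm at most $2a_k$. By convexity of $\psi^{-1}$, both $\Phi(V)$ and $\Phi(V')$ have norm at most $r_k/32$. Therefore
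$$|\ip{V-V'}{\Phi(V)-\Phi(V')}|\le a_kr_k/4,$$
and \eqref{slack} shows that the lemma applies.

Let $K$ be the closed convex hull of all $x_k$ and $y_k$. It is compact because $r_k\to0$ and $|u_k|\le2$. On bounded intervals $\psi$ is at most a multiple of $\omega$, so the operator given by the lemma is of class $C^\omega$ on $K$. Its iterates are the $x_k$, and $\ip{x_k}{e_0}=u_k$ diverges.
\end{proof}

\begin{Corollary}\label{cor:p}
Let $\lambda_k=k^{-p}$ with $p>0$. Each of the statements {\rm(b)} and {\rm(c)} holds if and only if
$$p\le\frac12\qquad\text{and}\qquad\int_0^1t\Big(\frac{\omega(t)}t\Big)^{1/p}dt<\infty.$$
For $\omega(t)=t^\nu$ with $0<\nu\le1$, this means $(1-\nu)/2<p\le1/2$. Thus $p=1/2$ is the only exponent that works for all H\"older classes. It works for $C^\omega$ exactly when $\int_0^1\omega(t)^2\,dt/t<\infty$.
\end{Corollary}

\begin{proof}
For $0<t\le1$, we have $\delta(ck^{-p})\ge t$ if and only if $k\le(c\omega(t)/t)^{1/p}$. Hence
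$\sum_k\delta(ck^{-p})^2=\int_0^12t\lfloor(c\omega(t)/t)^{1/p}\rfloor\,dt$.
\end{proof}

The compact set in the necessity proof is infinite dimensional. For H\"older classes, three dimensions suffice.

\begin{Example}\label{ex:holder}
Let $0<\nu<1$ and let $\{\lambda_k\}$ be non-increasing and diminishing. Put $\delta_k=\lambda_k^{1/(1-\nu)}$ and suppose $\sum\delta_k^2=\infty$. On $[-1,1]\times\C\subset\R^3$ consider
$$F(u,z)=\big(-h(z),\ (1+i\kappa)|z|^{\nu-1}z+u\nabla h(z)\big),\qquad h(z)=\chi(|z|)|z|^{1+\nu},$$
with $F(u,0)=0$. Here $\kappa=\nu/10$, and $\chi$ is a smooth function on $(0,\infty)$ with
\begin{equation}\label{chi}
|\chi(r)|+r|\chi'(r)|+r^2|\chi''(r)|\le\eta.
\end{equation}

In the polar frame, the Jacobian of $(1+i\kappa)|z|^{\nu-1}z$ is $|z|^{\nu-1}\left(\begin{smallmatrix}\nu&-\kappa\\ \nu\kappa&1\end{smallmatrix}\right)$. Its symmetric part is at least $(\nu-\kappa/2)|z|^{\nu-1}$ times the identity. We have $\|\nabla^2h(z)\|=O(\eta|z|^{\nu-1})$, and the blocks coupling $u$ with $z$ cancel in the symmetric part. Hence $F$ is monotone for a sufficiently small $\eta\le1/40$, which we fix. On bounded sets $F=O(|z|^\nu)$ and $DF=O(|z|^{\nu-1})$, so $F$ is $\nu$-H\"older there.

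Write $x_k=(u_k,z_k)$ and $y_k=(v_k,w_k)$, and let $z_1\ne0$. The second component of $F$ has the form $\zeta|z|^{\nu-1}z$ with $\operatorname{Im}\zeta=\kappa$ and $|\operatorname{Re}\zeta-1|\le1/20$. So, for two such numbers $\zeta$ and $\zeta'$,
$$w_k=(1-a\zeta)z_k,\qquad z_{k+1}=Qz_k,\qquad Q=1-a|1-a\zeta|^{\nu-1}\zeta'(1-a\zeta),$$
where $a=\lambda_k|z_k|^{\nu-1}$. We always have $|1-a\zeta|\ge\kappa/2$. If $a\le2/3$, then $|1-a\zeta|\le1$ and $|Q|\ge1/4$. If $a\ge2/3$, then $|1-a\zeta|\le3a$ and
$$|Q|\ge|\operatorname{Im}Q|\ge a(3a)^{\nu-1}\kappa(1.9a-1)\ge\kappa a^{1+\nu}/10.$$
Thus $|Q|$ is bounded below by a positive constant, and $|Q|\ge1$ when $|z_k|/\delta_k$ is small enough. Since $\{\delta_k\}$ is non-increasing, induction gives $c>0$ with $|z_k|,|w_k|\ge c\delta_k$ for all $k$.

Next, there is $a_0>0$ such that $|Q|\le1-a/2$ for $a\le a_0$. In that case $|z_{k+1}|\le|z_k|-\lambda_k|z_k|^\nu/2$. For $a>a_0$, the numbers $z_k$, $w_k$ and $z_{k+1}$ are $O(\delta_k)$. As $\sum\lambda_k=\infty$, we conclude that $z_k\to0$ and $w_k\to0$.

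Suppose that $\chi=\sigma\eta/2$ near $0$, where $\sigma=\pm1$. For large $k$, the increment $\lambda_kh(w_k)$ of $u_k$ before projection has sign $\sigma$. Its size is at least a constant times $\lambda_k\delta_k^{1+\nu}=\delta_k^2$. Therefore $u_k=\sigma$ eventually.

Stop at such an index. The finitely many points visited so far have non-zero $z$-components. Change $\chi$ at smaller radii only, slowly in $\ln r$, so that \eqref{chi} still holds and $\chi=-\sigma\eta/2$ near $0$. This preserves the iterates already computed. Repeating the operation at radii tending to zero, we obtain an operator for which $u_k$ equals each of $1$ and $-1$ infinitely often. We may take $K$ to be the product of $[-1,1]$ and a closed disc containing all $z_k$ and $w_k$.
\end{Example}

\section{Two classes for which no diminishing stepsizes work}

\subsection{The case of continuous monotone operators}

A map $T$ is a \emph{pseudocontraction} if $I-T$ is monotone. Ishikawa \cite{ish} considered the iteration
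\begin{equation}\label{ish}
y_k=(1-\beta_k)x_k+\beta_kTx_k,\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_kTy_k,
\end{equation}
where $0\le\alpha_k\le\beta_k\le1$, $\beta_k\to0$ and $\sum\alpha_k\beta_k=\infty$. He proved that it converges to a fixed point whenever $K$ is compact and $T\colon K\to K$ is a Lipschitz pseudocontraction. The standard choice is $\alpha_k=\beta_k=k^{-1/2}$.

We treat \eqref{ish} and Algorithm \ref{alg} together. Square summable stepsizes were already excluded in Example \ref{ex:rot}.

\begin{Theorem}\label{thm:cont}
Let $\{\lambda_k\}$ be diminishing with $\sum\lambda_k^2=\infty$. Let $n=3$, or $n=2$ if $\{\lambda_k\}$ is non-increasing. There is a compact box $K\subset\R^n$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For some continuous monotone $F\colon K\to\R^n$ and some $x_1\in K$, the sequence produced by Algorithm \ref{alg} does not converge.
\item[\rm(ii)] If $\lambda_k\le1$ for all $k$, then for some continuous pseudocontraction $T\colon K\to K$ and some $x_1\in K$, the iteration \eqref{ish} with $\alpha_k=\beta_k=\lambda_k$ does not converge.
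\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: a family of operators.} Let $K=[-5/4,5/4]\times[-1,1]^{n-1}$, with points $(u,z)$ and coordinates $z^i$ for $1\le i\le n-1$. Put $q_i(t)=\min\{1,\max\{-i,t\}\}$. Let $b_i(t)$ be $1$, $0$ or $-i$ according as $t$ is positive, zero or negative, and interpret $q_i(t/0)$ as $b_i(t)$. Given $c_m>0$ with $\sum c_m\le1/100$ and $\eta_m\ge0$, define $F=(F_0,\dots,F_{n-1})$ by
$$\begin{aligned}
F_0(u,z)&=u-q_1(u)-h(z),\qquad h(z)=\sum_{i,m}(-1)^mc_m\int_0^{z^i}q_i(t/\eta_m)\,dt,\\
F_i(u,z)&=\tfrac32z^i+\tfrac1{10}(z^i)^3+\sum_mc_m\big(3+(-1)^mu\big)q_i(z^i/\eta_m).
\end{aligned}$$
If all $\eta_m$ are positive, $F$ is continuous. It then equals $(-\partial_u\mathcal L,\nabla_z\mathcal L)$ for a function $\mathcal L$ that is concave in $u$ and convex in $z$, so it is monotone. In all cases $|F_0|\le1/2$, $|F_i|\le2$, the sign of $F_i$ is that of $z^i$, and $T=I-F$ maps $K$ into itself.

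For (i) we may assume $\lambda_k\le1/4$, since a constant factor can be moved from the stepsizes to the operator. Both iterations now take the form
\begin{equation}\label{both}
y_k=x_k-\lambda_kF(x_k),\qquad x_{k+1}=\pr_K\big(x_k-\lambda_kF(y_k)-\vartheta\lambda_k^2F(x_k)\big),
\end{equation}
with $\vartheta=0$ in (i) and $\vartheta=1$ in (ii). Write $x_k=(u_k,z_k)$ and $y_k=(v_k,w_k)$.

The projection never changes a $z$-coordinate. In (ii) this follows from $T(K)\subset K$. In (i) each such coordinate moves by at most $1/2$, and it moves towards zero if its absolute value exceeds $1/2$.

\medskip
\emph{Step 2: one discontinuous term.} Suppose that only the terms $m\le M$ are present, with $\eta_M=0$ and $\eta_m>0$ for $m<M$. Put $\sigma=(-1)^M$ and $c=c_M$. Start from $u_1=0$ and $z_1^i=\tau\in(0,1)$ for all $i$. We claim that, for all $\tau$ outside a countable set, no $z_k^i$ or $w_k^i$ vanishes and $\sigma u_k>1/2$ infinitely often.

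The operator and the projection are piecewise polynomial. For any fixed sequence of pieces, the iterates are polynomials in $\tau$. Suppose that each $z_k^i$ has degree $D$ and that $u_k$ has degree at most $D$. Because of the cubic term, $w_k^i$ and $z_{k+1}^i$ have degrees exactly $3D$ and $9D$, while $v_k$ and $u_{k+1}$ have degrees at most $2D$ and $6D$. So all the polynomials representing $z_k^i$ and $w_k^i$ are non-constant. Fix $\tau$ outside the countable set of their roots.

Along the trajectory we now have $|F_i|\ge c$. If $|z_k^i|>4\lambda_k$, then $|z_{k+1}^i|\le|z_k^i|-c\lambda_k$. Otherwise $|z_{k+1}^i|\le8\lambda_k$. Since $\sum\lambda_k=\infty$, we get $z_k\to0$ and $w_k\to0$. Put $\mu_k=c(3+\sigma u_k)\lambda_k$, which lies between two positive multiples of $\lambda_k$. Then \eqref{both} gives
\begin{equation}\label{sign}
w_k^i=z_k^i-\mu_k\big(b_i(z_k^i)+o(1)\big),\qquad z_{k+1}^i=z_k^i-\mu_k\big(b_i(w_k^i)+o(1)\big).
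\end{equation}
We next prove that
\begin{equation}\label{diss}
\sum_k\lambda_k\|w_k\|=\infty.
\end{equation}

First let $n=2$ and let $\{\lambda_k\}$ be non-increasing. Consider a large $k$ with $\lambda_{k+1}\ge3\lambda_k/4$, and suppose $|w_k|\le\mu_k/4$. Up to $o(1)$, \eqref{sign} places $|z_k|/\mu_k$ in $[3/4,5/4]$ and $|z_{k+1}|/\mu_k$ in $[0,1/4]\cup[7/4,9/4]$. Also up to $o(1)$, the ratio $\mu_{k+1}/\mu_k$ lies in $[3/4,1]$. Hence $|w_{k+1}|\ge\mu_k/4$. Thus, for every large $k$ with $\lambda_{k+1}\ge3\lambda_k/4$, the sum $\lambda_k|w_k|+\lambda_{k+1}|w_{k+1}|$ is at least a constant times $\lambda_k^2$. Along the remaining indices $\lambda_k$ decreases geometrically, so they contribute a finite amount to $\sum\lambda_k^2$. This proves \eqref{diss}.

Now let $n=3$. We first show that each $z_k^i$ eventually has a constant sign. Suppose $z_k^i>0$; the other case is the same with signs reversed. If $w_k^i<0$, then $z_{k+1}^i\ge z_k^i+c\lambda_k-2\lambda_k^2>0$ for large $k$. If $w_k^i>0$, we use $z_k^i-w_k^i=\lambda_kF_i(x_k)$ and $|v_k-u_k|\le\lambda_k/2$ to get
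$$F_i(u_k,z_k)-F_i(u_k,w_k)\ge\tfrac32\lambda_kF_i(x_k),\qquad|F_i(v_k,w_k)-F_i(u_k,w_k)|\le\tfrac12\lambda_kF_i(x_k).$$
Therefore $z_{k+1}^i-w_k^i=\lambda_k\big(F_i(x_k)-F_i(y_k)-\vartheta\lambda_kF_i(x_k)\big)\ge0$, and again $z_{k+1}^i>0$.

Let $\bar b_i$ be the eventual value of $b_i(z_k^i)$. Put $\xi_k^i=z_k^i/\bar b_i$ and $\gamma_k^i=b_i(w_k^i)/\bar b_i$. Then $\gamma_k^1\in\{1,-1\}$ and $\gamma_k^2\in\{1,-2,-1/2\}$, and \eqref{sign} becomes
$$\xi_k^i=\mu_k(1+o(1))+O(\|w_k\|),\qquad\xi_{k+1}^i=\xi_k^i-\mu_k(\gamma_k^i+o(1)).$$
Consequently, with errors $o(\mu_k^2)+O(\mu_k\|w_k\|)$,
\begin{align}
(\xi_{k+1}^1-\xi_{k+1}^2)^2-(\xi_k^1-\xi_k^2)^2&=\mu_k^2(\gamma_k^1-\gamma_k^2)^2,\label{q1}\\
(\xi_{k+1}^1)^2-(\xi_k^1)^2&=\mu_k^2(1-2\gamma_k^1).\label{q2}
\end{align}
Put $\Sigma_N=\sum_{k\le N}\mu_k^2$, which tends to infinity. If \eqref{diss} fails, the errors up to $N$ sum to $o(\Sigma_N)$. The left-hand sides telescope to bounded quantities. Since $\gamma_k^1=-1$ implies $|\gamma_k^1-\gamma_k^2|\ge1/2$, equation \eqref{q1} shows that the indices with $\gamma_k^1=-1$ contribute $o(\Sigma_N)$ to $\Sigma_N$. The right-hand sides of \eqref{q2} then sum to $-\Sigma_N+o(\Sigma_N)$, a contradiction. This proves \eqref{diss} for $n=3$.

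Near $z=0$ we have $\sigma h(z)\ge c\|z\|/2$, because the terms with $m<M$ are $O(\|z\|^2)$. Suppose that $\sigma u_k\le1/2$ for all large $k$. Then $\sigma v_k\le1$ for large $k$, and $\sigma(u-q_1(u))\le0$ at both $u=u_k$ and $u=v_k$. Hence \eqref{both} gives
$$\sigma u_{k+1}\ge\sigma u_k+c\lambda_k\|w_k\|/2$$
for large $k$. This contradicts \eqref{diss}, and the claim follows.

\medskip
\emph{Step 3: passage to a continuous operator.} We choose inductively positive numbers $c_M$ and $\eta_M$, starting values $\tau_M$, and indices $k_1<k_2<\cdots$. The operator with $M$ terms, started from $\tau_M$, will satisfy
\begin{equation}\label{osc}
(-1)^mu_{k_m}>1/2,\qquad m\le M.
\end{equation}
Begin with no terms and $\tau_0=1/2$.

The operator at stage $M$ is continuous. Hence there is $\rho_M\in(0,1/4)$ such that \eqref{osc} persists when $\tau_M$ is changed by at most $\rho_M$ and the operator is changed by at most $\rho_M$ in the supremum norm. The change of the operator need not be continuous. Let $\rho=2^{-M-1}\min_{m\le M}\rho_m$.

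Choose $c_{M+1}\le2^{-M-1}/100$ so small that the new term has supremum norm at most $\rho$, whatever $\eta_{M+1}$ is. Take first $\eta_{M+1}=0$. By Step 2 there is $\tau_{M+1}$ within $\rho$ of $\tau_M$ whose trajectory has no zero $z$-coordinate and satisfies $(-1)^{M+1}u_{k_{M+1}}>1/2$ for some $k_{M+1}>k_M$. Now choose $\eta_{M+1}>0$ smaller than all $|z_k^i|/2$ and $|w_k^i|/2$ with $k\le k_{M+1}$. This makes the operator continuous without changing these iterates, and completes the induction.

The operators converge uniformly to a continuous operator of the form in Step 1, and $\tau_M$ converges in $(0,1)$. The total changes after stage $M$ are at most $\rho_M$. Thus the limiting problem satisfies \eqref{osc} for every $m$, and $\{u_k\}$ diverges.
\end{proof}

\subsection{The case of pseudomonotone operators in infinite dimensions}

Theorems \ref{thm:res}(ii) and \ref{thm:main}(c) use compactness. It cannot be replaced by the assumptions under which the EPM with constant stepsize converges weakly \cite{vuong}.

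\begin{Theorem}\label{thm:pseudo}
Let $\{\lambda_k\}$ be any diminishing sequence. There are a separable Hilbert space $H$, a closed ball $K\subset H$ and a pseudomonotone, sequentially weakly continuous operator $F\colon H\to H$, Lipschitz on $K$, such that $S=\{0\}$ and some sequence produced by Algorithm \ref{alg} has a non-zero cluster point in norm. In particular, this sequence does not converge weakly to a solution.
\end{Theorem}

\begin{proof}
Let $\xi_2,\xi_3,\dots$ be the coordinate functions on a countable product of copies of $\{0,1\}$ with the uniform product measure. Let $H$ be the complex $L^2$ space of this measure, regarded as a real Hilbert space. Put
$$\theta=1+\sum_{j\ge2}\frac{\xi_j}{j!}\in[1,2],\qquad\tau_m=\pi(2m)!.$$
The number $(2m)!\,\theta$ is an even integer plus $\xi_{2m}+O(1/m)$. Hence, uniformly,
\begin{equation}\label{rigid}
e^{-i\tau_m\theta}=(-1)^{\xi_{2m}}+o(1),\qquad e^{-2i\tau_m\theta}=1+o(1).
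\end{equation}
The functions $(-1)^{\xi_{2m}}$ are orthonormal and uniformly bounded. It follows that $e^{-i\tau_m\theta}x\to0$ weakly for every $x\in H$.

Let $K$ be the ball with center $0$ and radius $2$. Fix an injective compact linear operator $B$ on $H$ with $\|B\|\le1$, and define
$$F(x)=\kappa(\|Bx\|)\,i\theta x.$$
The function $\kappa\ge0$ will be chosen below. It will be positive on $(0,\infty)$ and Lipschitz with constant $1/(8\Lambda)$, where $\Lambda=\max_k\lambda_k$. Then $F$ is sequentially weakly continuous and Lipschitz on $K$. Multiplication by $i\theta$ is skew-symmetric and injective, and $F(x)$ is a positive multiple of $i\theta x$ for $x\ne0$. Therefore $F$ is pseudomonotone and $S=\{0\}$.

Start from $x_1=1$. Put $a_k=\lambda_k\kappa(\|Bx_k\|)$, $b_k=\lambda_k\kappa(\|By_k\|)$ and $s_k=\sum_{j<k}b_j$. While the projections are inactive,
$$y_k=(1-ia_k\theta)x_k,\qquad x_k=e^{-is_k\theta}g_k(\theta),\qquad g_k(t)=\prod_{j<k}e^{ib_jt}(1-ib_jt-a_jb_jt^2).$$
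Since $\|y_j-x_j\|\le4a_j$, we have $|b_j-a_j|\le a_j/2$, and so $a_j\le2b_j$. Thus, for $b_j\le1$, each factor of $g_k$ is $1+O(b_j^2)$ in the Banach algebra $C^1[1,2]$. Consequently there is an absolute constant $\eta\in(0,1)$ such that
\begin{equation}\label{boot}
\sum_{j<k}b_j^2\le\eta
\end{equation}
implies $\|g_k-1\|_{C^1}\le1/2$.

The set
$$\mathcal G=\big\{e^{-is\theta}(1-ia\theta)g(\theta):0\le s\le2,\ 0\le a\le1,\ \|g-1\|_{C^1}\le1/2\big\}$$
is relatively compact in $H$ by the Arzel\`a--Ascoli theorem. As $B$ is compact,
$$\epsilon_m:=\sup_{x\in\mathcal G}\|B(e^{-i\tau_m\theta}x)\|\to0.$$
Choose integers $N_m\ge1$ with $\lambda_k\le\eta2^{-m-1}/(\tau_{m+1}+3)$ for all $k\ge N_m$, and define
$$\kappa(t)=\min\left\{1,\ \frac{\eta}{2\Lambda(\tau_1+3)},\ \inf_{m\ge1}\Big(\frac1{\Lambda N_m}+\frac{\max\{t-\epsilon_m,0\}}{8\Lambda}\Big)\right\}.$$
This function has the required Lipschitz constant. It is positive for $t>0$ because $\epsilon_m\to0$. Moreover, $a_k$ and $b_k$ are at most $\eta/(2\tau_1+6)<1/4$.

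We prove \eqref{boot} by induction. Suppose it holds for $k$. Then $\|x_j\|\le3/2$ and $\|y_j\|<2$ for $j\le k$, so the projections defining these points are inactive. If $j\le k$ and $s_j\in[\tau_m,\tau_m+2]$, then $y_j\in e^{-i\tau_m\theta}\mathcal G$, and hence $b_j\le1/N_m$. Crossing this interval therefore takes at least $N_m$ steps. It follows that, for $j\le k$,
$$s_j\ge\tau_m+2\quad\Longrightarrow\quad b_j\le\lambda_j\le\frac{\eta2^{-m-1}}{\tau_{m+1}+3}.$$
The numbers $b_j$ with $s_j<\tau_{m+1}+2$ sum to at most $\tau_{m+1}+3$. So the indices with $s_j\in[\tau_m+2,\tau_{m+1}+2)$ contribute at most $\eta2^{-m-1}$ to $\sum_{j\le k}b_j^2$. Those with $s_j<\tau_1+2$ contribute at most $\eta/2$. This proves \eqref{boot} for $k+1$.

Thus $g_k$ converges uniformly to a function $g$ with $|g|\ge1/2$. If $\{s_k\}$ is bounded, $x_k$ converges in norm to a non-zero point. Otherwise, since $b_k\to0$, there are indices $k_m\to\infty$ with $s_{k_m}-2\tau_m\to0$. By \eqref{rigid}, $x_{k_m}\to g(\theta)\ne0$ in norm.
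\end{proof}

\section{Comparison with related works}

Table \ref{tab} compares the hypotheses and conclusions. All problems in it are assumed solvable.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.6cm}|p{4.7cm}|p{3.5cm}|p{3.5cm}|}
\hline
&{\bf Operator and set}&{\bf Stepsizes}&{\bf Conclusion}\\\hline
\cite{vuong}&Pseudomonotone, Lipschitz, sequentially weakly continuous&In a compact subinterval of $(0,1/L)$&Weak convergence\\\hline
\cite{khanh}&Strongly pseudomonotone, Lipschitz&Diminishing, non-summable&Norm convergence\\\hline
\cite{kk} (gradient projection)&Strongly pseudomonotone, bounded&Diminishing, non-summable&Norm convergence\\\hline
\cite{dl}&Generalized monotone, H\"older, in $\R^n$&Depend on the constants&Rate for the best residual\\\hline
Theorem \ref{thm:res}(i)&Monotone, uniformly continuous, $K$ bounded&Diminishing, $\sum\lambda_k^2=\infty$&Residual of the last iterate tends to $0$\\\hline
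Theorem \ref{thm:main}&Class $C^\omega$; monotone, or pseudomonotone with $K$ compact&Diminishing, with (a); necessary if non-increasing&Weak, respectively norm, convergence\\\hline
\end{tabular}
\caption{\small Hypotheses and conclusions of related results.}\label{tab}
\end{table}

\begin{enumerate}
\item {\it H\"older operators.} Rates for gap functions or residuals are obtained in \cite{dl,nem,sto}, and more recently in \cite{cn} for Popov's method and in \cite{zhang} for Tseng's method. Adaptive Polyak-type stepsizes are studied in \cite{ycgl}. We know of no earlier necessary and sufficient condition on prescribed stepsizes for convergence of the iterates in this class. The bounds of \cite{dl,nem} use stepsizes of order $k^{-(1-\nu)/2}$, where $k$ is the iteration count or the horizon. By Corollary \ref{cor:p} and Example \ref{ex:holder}, for $0<\nu<1$ this is exactly the exponent at which convergence of the iterates is lost.

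\item {\it Ishikawa's theorem.} Versions for continuous maps are known under extra hypotheses. Liu \cite{liu} assumes that the fixed point set is finite, and Chidume and Moore \cite{cm} impose a summability condition along the iterates. Theorem \ref{thm:res}(ii) is close in spirit to Liu's result. Theorem \ref{thm:cont}(ii) shows that some extra hypothesis is unavoidable, already in the plane with $\alpha_k=\beta_k=k^{-1/2}$.

\item {\it Techniques.} The condition $\sum\lambda_k^2=\infty$ is the one found by Br\'ezis and Lions \cite{bl} for the proximal point algorithm. The view of the EPM as an inexact proximal method is developed in \cite{ms,nem}. Extending an operator from prescribed data is standard in performance estimation \cite{rtbg}. Constructions on successively smaller scales were used by Bolte and Pauwels \cite{bp} to show non-convergence of other algorithms. The unitary group in Theorem \ref{thm:pseudo} is of the rigid, weakly mixing type familiar from ergodic theory.
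\end{enumerate}

\section{Concluding remarks}

The modified EPM with $\sum\lambda_k^2=\infty$ approaches the solution set of every continuous pseudomonotone VI on a compact set. On a ball in Hilbert space, no diminishing sequence guarantees weak convergence to a solution for pseudomonotone operators. For non-increasing stepsizes, we characterized convergence of the iterates in each class $C^\omega$, both for monotone problems and for pseudomonotone problems on compact sets.

Three questions remain open.
\begin{enumerate}
\item Is condition (a) of Theorem \ref{thm:main} necessary in a fixed finite dimension for every modulus? Example \ref{ex:holder} settles the H\"older case.
\item What replaces condition (a) when the stepsizes are not non-increasing?
\item Does Theorem \ref{thm:cont}(ii) extend to all parameters allowed by Ishikawa, including those with $\alpha_k/\beta_k\to0$?
\end{enumerate}

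\end{document}
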